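\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\Large\textsc{The Optimal Scaling of Mini-batch Metropolis--Hastings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

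\begin{document}
\maketitle

\begin{abstract}
A mini-batch Metropolis--Hastings (MH) algorithm proposes each move after reading $m$ of the $n$ observations. We determine how fast the best such algorithm can be. In any statistical model and under any prior, a stationary reversible move changes the sampling distribution by at most $2m/n+n^{-1/2}$ in total variation, in root mean square over data from the model. This holds even when the acceptance test uses all the data. For well-conditioned posteriors in dimension $d$ at temperature $n/c$, we show that the optimal mixing time over all proposals and tests is $\min\{d,\,1+c/m+cd/m^2\}$, up to logarithmic factors. The cap $d$ disappears when the test must also use the batch. Thus no stochastic gradient proposal improves on random walk before $m$ reaches about $\sqrt c+c/d$, and dimension-free mixing is possible precisely when $m$ reaches about $c+\sqrt{cd}$. The rate is attained by Hamiltonian motion on a mini-batch, corrected by reflections off single observations.
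\end{abstract}

\section{Introduction}

Optimal scaling theory describes what a Metropolis--Hastings (MH) algorithm gains from knowing more about its target. On smooth product targets in dimension $d$, a random walk proposal needs of order $d$ iterations \cite{rgg}, and a proposal that knows the gradient needs of order $d^{1/3}$ \cite{rr}. With large datasets the exact gradient is expensive, and it is common to compute it from a mini-batch \cite{wt}. This raises a basic question. If a proposal can see only $m$ of the $n$ observations, how far can a reversible chain move?

Much work has gone into designing such chains. The acceptance test can be approximated on a batch \cite{kcw,bdh}, or carried out exactly with a batch of random size \cite{tuna}, possibly with gradient proposals \cite{yw} or control variates \cite{smh,pns}. Our starting point is the work of Wu, Wang and Wong \cite{www}, who asked for scalability in $n$ and $d$ at the same time. They keep the batch in the state of the chain and raise the temperature to $n/c$. They also introduce a proposal, RSGLD, that moves up or down the stochastic gradient, so that the learning rate need not shrink with $d$. Zhao and Tang \cite{zt} recently extended this construction and gave conditions under which it mixes like its full-batch counterpart. These papers leave open which combinations of batch size, temperature and dimension allow \emph{any} proposal to succeed.

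Several negative results are known. Johndrow, Pillai and Smith \cite{jps} show, for generalized linear models among others, that subsampling chains cost at least of order $n/\log n$ per effective sample. Their bound allows control variates but does not track the dimension. Zhang, Cooper and De Sa \cite{tuna} bound the batch size of an exact test for a given proposal. The effect of gradient noise in high dimensions has been studied for particular proposals, namely Hamiltonian ones \cite{bet} and Langevin ones \cite{nsf,pz}. Outside the MH framework, Chen, Chewi, Daskalakis and Rakhlin \cite{ccdr} obtain high-accuracy samplers from stochastic gradients. Their query bound, which covers cold starts, is of order $cd$ in our normalization.

We answer the question for all proposals at once. Our first result needs no assumption on the model. If the chain is reversible for the posterior, its proposal reads $m$ observations, and a full-data test rejects a fraction $\delta$ of the proposals, then consecutive states satisfy
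\begin{equation}\label{eq:intro1}
\Big(\E\,\|p_\theta-p_{\theta'}\|_{\TV}^2\Big)^{1/2}\le \frac{2m}{n}+\sqrt{\frac{\delta}{n}} .
\end{equation}
In a regular model, two posterior draws are at distance of order $\sqrt{d/n}$. A chain that runs on mini-batches alone ($\delta=0$) therefore needs of order $nd/m^2$ iterations, or $nd/m$ reads, per effective sample. This exceeds one pass through the data by the factor $d/m$.

We then treat every temperature and construct a matching algorithm. For well-conditioned posteriors, the best possible mixing time is, up to logarithmic factors,
\begin{equation}\label{eq:law}
\cT=\min\Big\{\frac d\delta,\ 1+\frac cm+\frac{cd}{m^2}\Big\}.
\end{equation}
The first entry is attained by random walk. The second is attained by a proposal that is rejected so rarely that the test can be omitted.

The lower bounds combine two classical devices: the joint law of parameter and data, used by Geweke \cite{gew} to check samplers, and the Scheff\'e test \cite{dl}. The tempered case is close in spirit to tracing attacks in data privacy \cite{dwork}. The algorithm is a version of the Hamiltonian bouncy particle sampler \cite{vbdd} with subsampled bounces \cite{bvd,pak}, and its analysis uses a test function from hypocoercivity theory \cite{dms,lw}. What is new there is the bound in terms of $m$, $c$ and $d$, which relies on randomizing the bounce directions.

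Section~\ref{sec:methods} defines the class of algorithms and states the results. Section~\ref{sec:examples} works out three examples. All proofs are in the appendices.

\section{Methods}\label{sec:methods}

We begin with a class of algorithms wide enough to contain any mini-batch proposal. We then bound the length of its moves, and finally give a proposal that attains the bound. Throughout, $C$ denotes a universal constant that may change from line to line, $|\cdot|$ is the Euclidean norm, and $\|Y\|_2=(\E|Y|^2)^{1/2}$.

\subsection{Mini-batch MH algorithms}\label{sec:class}

Let $\bx=(x_1,\dots,x_n)$ be the data, $\{p_\theta\}$ a family of densities and $\pi_0$ a prior. Following \cite{www}, write $\ell_i(\theta)=\log p_\theta(x_i)$ and $\mu=\frac1n\sum_i\ell_i$, and consider the posterior at temperature $n/c$,
\[
\pi_c(\theta)\propto\pi_0(\theta)\,e^{c\mu(\theta)},\qquad 1\le c\le n .
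\]
The state of a chain is $(\theta,w)$, where $w$ is an optional auxiliary variable. A \emph{mini-batch MH algorithm} assigns to each dataset a transition of the form in Algorithm~\ref{alg:general} that is reversible with respect to some probability measure $\tilde\pi_\bx$. All kernels and suprema below are assumed measurable.

\begin{algorithm}[ht]
\caption{One iteration of a mini-batch MH algorithm}\label{alg:general}
\begin{algorithmic}
\State \textbf{Proposal.} A randomized procedure receives $(\theta,w)$ and reads $M$ observations, choosing each index in the light of what it has seen. It has no other access to $\bx$ and may do any amount of computation. It returns $\theta^\dagger$.
\State \textbf{Decision.} Using all of $\bx$ if desired, choose the next state $(\theta',w')$ with $\theta'\in\{\theta,\theta^\dagger\}$.
\end{algorithmic}
\end{algorithm}

The algorithm has \emph{batch size} $m$, where $1\le m\le n$, if $M\le m$ always. It is \emph{exact} if there is no $w$ and $\tilde\pi_\bx=\pi_c$. When the data are random, $\PP$ and $\E$ refer to drawing $\bx$, drawing $(\theta,w)\sim\tilde\pi_\bx$, and running one iteration. Two further quantities enter our bounds.

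The first is the \emph{rejection probability} $\delta=\PP(\theta'\ne\theta^\dagger)$. A reversible chain that runs on mini-batches alone has $\delta=0$, since its internal test counts as part of the proposal. Nearly reversible kernels $Q$ are covered too. Let $F(d\theta,d\theta^\dagger)=\pi_c(d\theta)Q(\theta,d\theta^\dagger)$, and let $F^\top$ be the same measure with its coordinates swapped. The MH test accepts with probability $d(F\wedge F^\top)/dF$ \cite{tierney}. It gives an exact algorithm with rejection probability
\begin{equation}\label{eq:tierney}
\|F-F^\top\|_{\TV}.
\end{equation}

The second is the \emph{information in the state},
\[
K=\E\,D_{KL}\big(\tilde\pi_\bx\,\big\|\,\pi_c(d\theta)\,\nu(dw\mid\theta)\big),
\]
where $\nu$ is any kernel that does not depend on the data. Exact algorithms have $K=0$. In the algorithm of \cite{www}, $w$ is the current batch and we may take $\nu$ uniform. Then $K$ measures the bias in $\theta$ together with the departure of the batch from uniformity. Storing in $w$ a summary of the data with $N$ possible values costs at most $\log N$.

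For a fixed dataset, $\gap$ is the infimum of $\E(\phi'-\phi)^2/(2\Var\phi)$ over functions $\phi$ of the state, where $\phi'$ is the value after one stationary step. For an exact algorithm with kernel $P$, the mixing time $t_{\rm mix}$ is the least $t$ such that $\|\rho P^t-\pi_c\|_{\TV}\le1/10$ for every initial law $\rho\le2\pi_c$.

\subsection{A limit on the length of reversible moves}\label{sec:lower}

We first take $c=n$ and measure a move by $\tau=\|p_\theta-p_{\theta'}\|_{\TV}$. Let $V\in[1,\infty]$ be an upper bound on the VC dimension of the sets $\{x:p_{\theta_1}(x)>p_{\theta_2}(x)\}$, and put
\[
m_V=\min\{m,\sqrt{mV}\}.
\]

\begin{thm}\label{thm:any}
Let $c=n$. Let the model and the proper prior be arbitrary, and draw $\bx$ from the prior predictive distribution.
\begin{enumerate}
\item[(a)] Every exact algorithm satisfies
\[
\|\tau\|_2\le\frac{2\|M\|_2}{n}+\sqrt{\frac\delta n}.
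\]
If it has batch size $m$, then $2\|M\|_2$ may be replaced by $Cm_V$.
\item[(b)] Every mini-batch MH algorithm with batch size $m$ satisfies
\[
\|\tau\|_2\le C\Big(\frac{m_V}{n}+\sqrt{\frac{1+K}{n}}\Big).
\]
\end{enumerate}
\end{thm}

The reason is that a longer move would reveal the direction of time. The observations that the proposal has not read are an iid sample from $p_\theta$, the model at the \emph{old} state. If $\tau$ is much larger than $m/n+n^{-1/2}$, they outvote the batch, and an observer who is shown the data and the two states can tell which state came first. For a reversible chain this is impossible.

In a parametric model the theorem gives a bound on the spectral gap.

\begin{assum}\label{as:regular}
The parameter lies in $\R^d$, and $\|p_{\theta_1}-p_{\theta_2}\|_{\TV}\ge a_1|\theta_1-\theta_2|$ on the support of $\pi_0$ for some $a_1>0$. The posterior density is continuously differentiable on $\R^d$, and $\E|\nabla\log\pi_n(\theta)|^2\le a_2nd$.
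\end{assum}

\begin{cor}\label{cor:gap}
In the setting of Theorem~\ref{thm:any}, suppose Assumption~\ref{as:regular} holds. Then every exact algorithm with batch size $m$ satisfies, with probability at least $0.9$ over the data,
\[
\gap\le \frac{Ca_2}{a_1^2}\Big(\frac{m_V^2}{nd}+\frac\delta d\Big).
\]
The same holds with $1+K$ in place of $\delta$ for any algorithm of batch size $m$ whose $\theta$-marginal is $\pi_n$.
\end{cor}

When $c<n$, the data no longer look like a sample from $p_\theta$, and a different argument is needed. We give it for the Gaussian location model, which is the test case in \cite{www}. There a long move is betrayed by its own batch, whose members become outliers in the direction of the move. Write $m_d=\min\{m,\sqrt{md}\}$.

\begin{thm}\label{thm:tempered}
Let $p_\theta=N(\theta,I_d)$, $\pi_0=N(0,I_d)$, $1\le c\le n$ and $n\ge3m$. Let the data be iid from $p_{\theta^*}$, where $\theta^*\sim N(0,(1+c^{-1}-n^{-1})I_d)$. Every exact algorithm with batch size $m$ satisfies
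\[
\E|\theta'-\theta|^2\le C\Big(\frac\delta c+\frac{m_d^2\log n}{c^2}\Big).
\]
For a general algorithm of batch size $m$, this holds with $1+K$ in place of $\delta$ and $K+\log n$ in place of $\log n$.
\end{thm}

Appendix~\ref{app:lower} contains the proofs.

\begin{remark}\mbox{}
\begin{enumerate}
\item The first inequality in Theorem~\ref{thm:any}(a) holds, with the same proof, for independent observations with different laws $p_{i,\theta}$. One takes $\tau=\frac1n\sum_i\|p_{i,\theta}-p_{i,\theta'}\|_{\TV}$. In regression the proposal may therefore know all the covariates and use them to choose the batch.
\item Proposition~1 of the arXiv version of \cite{www} states that a forward RSGLD move has proposal ratio above one when the gradient is strong, and a dimension-free learning rate is inferred. The calculation omits the factor $\beta^{-d}$ that normalizes the backward Gaussian, whose standard deviation is inflated by $\beta>1$. With this factor, the log ratio for a large constant gradient is $\frac12(1-\beta^{-2})|Z|^2-d\log\beta$, where $Z\sim N(0,I_d)$. For fixed $\beta$ this is negative and of order $d$. We do not use that proposition.
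\end{enumerate}
\end{remark}

\subsection{A proposal that attains the limit}\label{sec:upper}

We work under the following conditions. They are scaled so that the Fisher information of one observation is of the order of the identity.

\begin{assum}\label{as:curv}
The functions $\ell_i$ and $\log\pi_0$ are smooth on $\R^d$, and $I_d\preceq-c^{-1}\nabla^2\log\pi_c\preceq\kappa I_d$.
\end{assum}

\begin{assum}\label{as:noise}
For some $A\ge1$, the gradient noise $\xi_i=\nabla\ell_i-\nabla\mu$ satisfies $|\xi_i|^2\le Ad$ for all $i$ and $\frac1n\sum_i\xi_i\xi_i^\top\preceq AI_d$, at every $\theta$.
\end{assum}

\subsubsection*{Mini-batch Hamiltonian motion with reflections}

Change variables to $y=\sqrt c\,\theta$. Put $f_i(y)=-c\,\ell_i(\theta)-\log\pi_0(\theta)$ and $f=\frac1n\sum_if_i$, so that the target is $\pi\propto e^{-f}$. Let $\sigma^2=Ac$ and $G=\sigma\sqrt d$. For an integer $L\ge1$ with $m\ge8L$, set
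\begin{equation}\label{eq:params}
b=\min\Big\{d,\Big\lfloor\frac m{8L}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac m{8b}\Big\rfloor,\qquad \Lambda=5G\sqrt{2L},\qquad\gamma=\frac\Lambda b .
\end{equation}

\begin{algorithm}[ht]
\caption{The proposal $Q$, started from $y$}\label{alg:prop}
\begin{algorithmic}
\For{each of $k$ legs, skipped independently with probability $1/2$}
\State Draw $j_1,\dots,j_b$ iid uniform on $\{1,\dots,n\}$ and set $U=\frac1b\sum_{r}f_{j_r}$.
\State Draw $v\sim N(0,I_d)$ and an exponential time $T$ with rate $\gamma$.
\State Follow $\dot y=v$, $\dot v=-\nabla U(y)$ for time $T$, with the interruptions below.
\For{each ring of a Poisson clock with rate $\Lambda$}
\State Draw a uniform index $i$ and a uniform point $\zeta$ on the sphere of radius $3G$.
\State Set $g=\nabla f_i(y)-\nabla U(y)+\zeta$.
\State With probability $\min\{1,(g\cdot v)_+/\Lambda\}$, replace $v$ by $v-2(g\cdot v)g/|g|^2$.
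\EndFor
\EndFor
\State Return $y$. If more than $m$ reads would be needed, stop and return the starting point.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:prop}, the reflections remove the bias of the mini-batch potential $U$. The added vector $\zeta$ spreads them over all directions. As a result, each reflection disturbs only about a fraction $1/d$ of the velocity in any given direction, and the particle keeps its heading for about $d$ reads. Distance then grows linearly in the number of reads, which produces the factor $m^2$ in \eqref{eq:law}.

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{as:curv} and~\ref{as:noise} hold. Let $P$ be the proposal $Q$ followed by the MH test. Then $P$ is an exact algorithm with batch size $m$ and rejection probability at most $4me^{-L}$. For every initial law $\rho\le W\pi_c$ and every $t\ge1$,
\[
\|\rho P^t-\pi_c\|_{\TV}\le\sqrt W e^{-t/(Ct_0)}+6Wtme^{-L},\qquad t_0=1+\frac{LAc}{m}+\frac{L^2Acd}{m^2}.
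\]
The same bound holds for $Q$, that is, with the test omitted.
\end{thm}

The proof is in Appendix~\ref{app:upper}.

\begin{remark}\label{rem:impl}\mbox{}
\begin{enumerate}
\item The theorem counts observations and treats the flow of $U$ as exact. The flow is explicit when the $f_i$ are quadratic. If the prior is Gaussian and $|\nabla\mu|^2\le A$, one may instead take $U=-\log\pi_0$. The flow is again explicit, and an iteration of $Q$ evaluates at most $m$ single-observation gradients.
\item The lower curvature bound may be replaced by the condition that $\pi_c$ is log-concave with Poincar\'e constant at most $1/c$.
\end{enumerate}
\end{remark}

\subsubsection*{The optimal mixing time}

Fix $n,m,c,d$ and $\delta\in(0,1]$. Consider all models, priors and datasets that satisfy Assumptions~\ref{as:curv} and~\ref{as:noise} with $\kappa=2$ and $A=25$. Call an algorithm admissible if, on each of these problems, it is exact, has batch size $m$, and has rejection probability at most $\delta$. It may know the model and the prior. Let $t^*$ be the smallest worst-case mixing time of an admissible algorithm.

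\begin{thm}\label{thm:law}
There is a universal $C_0$ such that, if $n\ge\max\{c,d,3m\}$ and $\min\{m,d\}\ge C_0\log(n/\delta)$, then
\[
\frac{\cT}{C\log n}\le t^*\le C\,\cT\log^2(n/\delta),\qquad \cT=\min\Big\{\frac d\delta,\ 1+\frac cm+\frac{cd}{m^2}\Big\}.
\]
\end{thm}

The proof is in Appendix~\ref{app:law}.

\begin{remark}
The following consequences hold up to logarithmic factors.
\begin{enumerate}
\item With an unrestricted full-data test ($\delta=1$), random walk is optimal as long as $m\le\sqrt c+c/d$. For the ordinary posterior, batches smaller than $\sqrt n$ do not help the proposal.
\item With $\delta$ polynomially small, the chain runs on mini-batches alone, and one sample costs $m+c+cd/m$ reads. The last term is the price of requiring detailed balance after every $m$ reads.
\item Mixing is dimension-free if and only if $m$ is at least of order $c+\sqrt{cd}$. Equivalently, the lowest temperature at which a batch of size $m$ gives dimension-free mixing is $(n/m)\max\{1,d/m\}$.
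\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Classification with neural networks}

Consider any classifier whose inputs have a law that does not depend on $\theta$. Then $\tau$ is the total variation distance between the two vectors of predicted class probabilities, averaged over inputs. Theorem~\ref{thm:any} says that one exact MH step changes the predictions by at most $2m/n+n^{-1/2}$ in root mean square. The bound does not depend on the architecture, the prior or the parametrization. In particular, a mini-batch proposal can only rarely jump between modes that make appreciably different predictions.

\subsection{Logistic regression}

Take covariates from $N(0,I_d)$, the prior $\pi_0\propto(1-|\theta|^2)_+^{d+1}$, and $n\ge d$. Appendix~\ref{app:examples} checks that Assumption~\ref{as:regular} holds with universal constants and that we may take $V=d$. For most datasets, a reversible chain that runs on batches of size $m$ therefore has
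\[
\frac1{\gap}\ge\frac1C\Big(\frac nm+\frac{nd}{m^2}\Big).
\]

\subsection{Linear regression with control variates}

Control variates built at the posterior mode can remove the dependence on $n$ \cite{smh,pns}. First-order ones do not remove the quadratic penalty for small batches. Consider linear regression with unit noise variance, a flat prior, covariates $x_i\in\R^d$, and all responses equal to zero. The posterior is $N(0,\Sigma^{-1})$ with $\Sigma=\sum_ix_ix_i^\top$. Its mode is known, and so are the value and gradient of every $\ell_i$ at the mode. Every proposal thus has first-order control variates for free.

\begin{proposition}\label{prop:cv}
Let $d\ge128$ and $n\ge Cd$. There is a law for $x_1,\dots,x_n$, under which $\Sigma$ is standard Wishart with $n-1$ degrees of freedom, such that every exact algorithm with $\delta=0$ has $\gap\le C\,\E M^2/d^2$ with probability at least $0.9$.
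\end{proposition}

\section{Conclusion}

We have shown that detailed balance limits the length of a move to what the batch can support, in every statistical model. For well-conditioned posteriors this limit is attained, and \eqref{eq:law} gives the trade-off among batch size, temperature and dimension up to logarithmic factors. The result concerns warm starts and counts observations read. A proposal restricted to a single gradient evaluation may face further limits. Rich summaries of the whole dataset, such as second-order control variates, can evade the lower bounds, and it would be interesting to find the optimal scaling in their presence.

\appendix

\section{Proofs of the lower bounds}\label{app:lower}

Let $I$ be the set of indices read by the proposal. Let $\cF$ be generated by $(\theta,w)$, the internal randomness of the proposal, and the observations it reads. Thus $I$ and $\theta^\dagger$ are $\cF$-measurable. When a bound is stated in terms of $m$, we add unused reads so that $|I|=m$.

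Let $\PP_0$ be the law obtained by drawing $\bx$ as before, drawing $(\theta,w)$ from $\pi_c(d\theta)\nu(dw\mid\theta)$, and running the proposal. For exact algorithms it agrees with $\PP$. We assume $K<\infty$ and use four facts.

\begin{enumerate}
\item[(F1)] Under $\PP$, the triples $(\bx,\theta,\theta')$ and $(\bx,\theta',\theta)$ have the same law. This is reversibility.

\item[(F2)] Suppose the observations are iid given some variables that include $(\theta,w)$. List them in the order of reading, followed by the unread ones in order of index. Given those variables and the internal randomness, the new list is iid with the same law. Given those variables and $\cF$, the unread observations are also iid with that law. Both claims follow by induction on the reads, because each index, and the decision to stop, is chosen before the next value is seen.

\item[(F3)] If $Y\ge0$ is determined by $\bx$ and $\cF$, then $\E Y\le K+\log\E_0e^Y$. This is the Donsker--Varadhan inequality, since on these variables $D_{KL}(\PP\|\PP_0)=K$.

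\item[(F4)] Let $Y\ge0$ be $\cF$-measurable, and let $\one_{\rm acc}$ indicate the event $\theta'=\theta^\dagger$. If $\|Y\one_{\rm acc}\|_2<\infty$, $\E[Z\mid\cF]=0$ and $\E[Z^2\mid\cF]\le s^2$, then
\[
|\E[Y\one_{\rm acc}Z]|\le s\sqrt\delta\,\|Y\one_{\rm acc}\|_2 .
\]
To see this, put $\alpha=\E[\one_{\rm acc}\mid\cF]$. Then $|\E[\one_{\rm acc}Z\mid\cF]|=|\Cov(\one_{\rm acc},Z\mid\cF)|\le s\sqrt{\alpha(1-\alpha)}$. Apply Cauchy--Schwarz to $Y\sqrt\alpha$ and $\sqrt{1-\alpha}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
For two parameters $\theta_1,\theta_2$, let $h=\operatorname{sign}(p_{\theta_1}-p_{\theta_2})$ and define
\[
R(\theta_1,\theta_2)=\sum_{i=1}^n\Big(h(x_i)-\frac12\int h\,(p_{\theta_1}+p_{\theta_2})\Big).
\]
Swapping the parameters changes the sign of $h$, and hence of $R$. Since $\tau$ is symmetric, (F1) gives $\E[\tau R(\theta,\theta')]=0$.

Now take $(\theta_1,\theta_2)=(\theta,\theta^\dagger)$ and put $\tau^\dagger=\|p_\theta-p_{\theta^\dagger}\|_{\TV}$. Since $\int h\,(p_\theta-p_{\theta^\dagger})=2\tau^\dagger$, we have $R(\theta,\theta^\dagger)=n\tau^\dagger+B+Z$, where
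\[
B=\sum_{i\in I}\Big(h(x_i)-\int hp_\theta\Big),\qquad Z=\sum_{i\notin I}\Big(h(x_i)-\int hp_\theta\Big).
\]
Because $\tau=\tau^\dagger\one_{\rm acc}$, it follows that
\begin{equation}\label{eq:key}
n\,\E\tau^2=-\E[\tau B]-\E[\tau Z].
\end{equation}
By Bayes' rule, under $\PP_0$ the observations are iid from $p_\theta$ given $(\theta,w)$. By (F2), given $\cF$, the variable $Z$ is then a sum of at most $n$ independent centred terms, each with range of length at most $2$.

For an exact algorithm, (F4) gives $|\E[\tau Z]|\le\sqrt{n\delta}\,\|\tau\|_2$. So \eqref{eq:key} yields $n\|\tau\|_2\le\|B\|_2+\sqrt{n\delta}$. Since $|B|\le2M$, this proves the first claim of (a).

Suppose next that $|I|=m$. We have $|B|\le\bar B$, where
\[
\bar B=2\sup_S\Big|\sum_{i\in I}\Big(\one_S(x_i)-\int_Sp_\theta\Big)\Big|
\]
and $S$ ranges over the sets $\{p_{\theta_1}>p_{\theta_2}\}$. By (F2), under $\PP_0$ the batch is an iid sample of size $m$ given $(\theta,w)$. The VC inequality \cite[Theorem 8.3.23]{ver} bounds the conditional mean of $\bar B$ by $C\sqrt{mV}$, and trivially $\bar B\le2m$. The bounded differences inequality then gives
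\[
\PP_0(\bar B>C_1m_V+t)\le e^{-t^2/(2m)}
\]
for a universal $C_1$. As $m\le m_V^2$, we get $\|B\|_2\le Cm_V$ for exact algorithms. This completes (a).

For (b), let $Y=(-B-Z-C_1m_V)_+$. The last display and Hoeffding's inequality give $\PP_0(Y>t)\le2e^{-t^2/(8n)}$, so $\E_0e^{Y^2/(16n)}\le3$. By (F3), $\E Y^2\le16n(K+\log3)$. Finally, \eqref{eq:key} gives $n\|\tau\|_2\le C_1m_V+\|Y\|_2$.
\end{proof}

Summing the definition of the gap over coordinates shows that, for any vector-valued $\Phi$,
\begin{equation}\label{eq:gapvec}
\gap\le\frac{\E\big[\,|\Phi(\theta')-\Phi(\theta)|^2\mid\bx\big]}{2\,\E\big[\,|\Phi(\theta)-\E[\Phi(\theta)\mid\bx]|^2\mid\bx\big]}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The support is bounded because total variation is at most one. Let $\bar\theta$ be the posterior mean and $J_\bx=\int|\nabla\log\pi_n|^2\pi_n$. Integration by parts gives $d=-\int(\theta-\bar\theta)\cdot\nabla\pi_n$. By Cauchy--Schwarz, $\int|\theta-\bar\theta|^2\pi_n\ge d^2/J_\bx$. Taking $\Phi(\theta)=\theta$ in \eqref{eq:gapvec}, we obtain
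\[
\gap\le \frac{J_\bx\,\E[\tau^2\mid\bx]}{2a_1^2d^2}.
\]
By Markov's inequality, with probability at least $0.9$ both factors in the numerator are at most $20$ times their means. Apply Theorem~\ref{thm:any}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tempered}]
\emph{Step 1: the joint law.} Draw independently $\theta\sim N(0,I_d)$, $\Delta\sim N(0,(c^{-1}-n^{-1})I_d)$ and $\varepsilon_i\sim N(0,I_d)$, and set $x_i=\theta+\Delta+\varepsilon_i$. The data have the stated law. The difference $\bar x-\theta$ is $N(0,I_d/c)$, and the three objects $\theta$, $\bar x-\theta$ and $(x_i-\bar x)_i$ are independent. So the law of $\theta$ given $\bx$ is proportional to $\pi_0(\theta)e^{-c|\bar x-\theta|^2/2}$, which is $\pi_c$. Drawing $w$ from $\nu(\cdot\mid\theta)$ and running the proposal thus realizes $\PP_0$.

Put $c'=c(1-m/n)\ge2c/3$. For a set $J$ of $m$ indices and a vector $e$ with $|e|\le1$, define
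\[
\Xi_J=\sum_{i\in J}(x_i-\bar x),\qquad N_J(\theta)=\bar x-\theta-\frac{\Xi_J}{c'},
\]
\[
\Omega_J(e)=\max\Big\{\frac{|\Xi_J|}{\sqrt{md}},\ \max_{i,j\notin J}\frac{|(x_i-x_j)\cdot e|}{\sqrt2}\Big\}.
\]
For fixed $J$ and $j\in J$, the covariance of $N_J(\theta)$ with $x_j-\theta$ is $(1/c-(1-m/n)/c')I_d=0$. Hence $N_J(\theta)$ is independent of $(\theta,w,(x_j)_{j\in J})$. Its law is $N(0,s^2I_d)$ with
\[
s^2=\frac1c+\frac m{cc'}.
\]
The differences $x_i-x_j$ with $i,j\notin J$ are also independent of $(\theta,w,(x_j)_{j\in J})$, and $\Xi_J\sim N(0,m(1-m/n)I_d)$.

Let $e^\dagger$ be the unit vector from $\theta$ to $\theta^\dagger$, or zero if they coincide. By (F2), applied given $(\theta,w,\Delta)$, we may compute as if $I=\{1,\dots,m\}$. Thus, under $\PP_0$ and given $\cF$, the variable $Z=N_I(\theta)\cdot e^\dagger$ is centred Gaussian with variance at most $s^2$. A standard normal $X$ has $\E e^{X^2/4}=\sqrt2$. Bounding a maximum by a sum, and using Jensen's inequality for the term $|\Xi_I|^2/(md)$, we get $\E_0\exp(\Omega_I(e^\dagger)^2/4)\le2n^2$. By (F3),
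\begin{equation}\label{eq:moments}
\E Z^2\le4s^2(K+1),\qquad\E\,\Omega_I(e^\dagger)^2\le4\big(K+\log(2n^2)\big).
\end{equation}

\emph{Step 2: a deterministic inequality.} Let $\theta'-\theta=re$ with $r>0$ and $|e|=1$. For any two sets $J,J'$ of size $m$,
\[
r=N_J(\theta)\cdot e+N_{J'}(\theta')\cdot(-e)+\frac{(\Xi_J-\Xi_{J'})\cdot e}{c'}.
\]
Since $n>2m$, there is an index $i_0\notin J\cup J'$, and
\[
\Xi_J-\Xi_{J'}=\sum_{i\in J\setminus J'}(x_i-x_{i_0})-\sum_{i\in J'\setminus J}(x_i-x_{i_0}).
\]
The first sum involves only indices outside $J'$, and the second only indices outside $J$. Hence $|(\Xi_J-\Xi_{J'})\cdot e|\le\sqrt2\,m\,(\Omega_J(e)+\Omega_{J'}(-e))$. By the triangle inequality, the same bound holds with $\sqrt{md}$ in place of $\sqrt2\,m$. Set $q=\sqrt2\,m_d/c'$ and
\[
a(\theta,\theta')=\min_J\big\{N_J(\theta)\cdot e+q\,\Omega_J(e)\big\}.
\]
We have shown that $r\le a(\theta,\theta')+a(\theta',\theta)$.

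\emph{Step 3: reversibility.} By (F3), $\theta$ is square integrable under $\PP$, and hence so are $r$ and $a$ (we put $a=0$ when $r=0$). Multiply the last inequality by $r$, use (F1), and choose $J=I$ in the minimum. Since $e=e^\dagger$ when $r>0$,
\[
\E r^2\le2\,\E[r\,a(\theta,\theta')]\le2\,\E[rZ]+2q\,\E[r\,\Omega_I(e^\dagger)].
\]
Therefore $\|r\|_2\le2\|Z\|_2+2q\|\Omega_I(e^\dagger)\|_2$. For an exact algorithm, (F4) lets us replace $\|Z\|_2$ by $s\sqrt\delta$. Both claims now follow from \eqref{eq:moments} and $m\le m_d^2$.
\end{proof}

\section{Applications}\label{app:examples}

Here and in Appendix~\ref{app:law} we use the following bound \cite{ds}. For an $n\times d$ standard Gaussian matrix with $n\ge d$, the largest singular value exceeds $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$. The smallest is below $\sqrt n-\sqrt d-t$ with at most the same probability.

\subsection*{Logistic regression}

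An observation is a covariate $z\sim N(0,I_d)$ with a label $\epsilon=\pm1$ of probability $S(\epsilon z\cdot\theta)$, where $S(t)=1/(1+e^{-t})$. The set $\{p_{\theta_1}>p_{\theta_2}\}$ equals $\{\epsilon z\cdot(\theta_1-\theta_2)>0\}$, so we may take $V=d$. Let $|\theta_1|,|\theta_2|\le1$ and $u=\theta_1-\theta_2$. The event that $|z\cdot\theta_1|$ or $|z\cdot\theta_2|$ exceeds $4$ has probability at most $1/8$. By Cauchy--Schwarz,
\[
\|p_{\theta_1}-p_{\theta_2}\|_{\TV}=\E|S(z\cdot\theta_1)-S(z\cdot\theta_2)|\ge S'(4)\big(\sqrt{2/\pi}-\sqrt{1/8}\big)|u|.
\]
Given $\theta$, the scores $\nabla\ell_i$ are independent and centred, so $\E|\nabla\log\pi_n|^2\le nd/4+\E|\nabla\log\pi_0|^2$. Under the prior, $|\theta|^2\sim\mathrm{Beta}(d/2,d+2)$, which gives $\E|\nabla\log\pi_0|^2=(d+1)(3d+2)\le10d^2$. So $a_2=11$ suffices.

\subsection*{Linear regression}

\begin{proof}[Proof of Proposition~\ref{prop:cv}]
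We realize the target as the posterior of another model. Let
\[
p_\theta=N\big(0,(I_d+\theta\theta^\top)^{-1}\big),\qquad\pi_0\propto(1+|\theta|^2)^{-n/2}.
\]
The prior is proper, and the joint density of $(\theta,\bx)$ is proportional to $\exp(-\frac12\theta^\top\Sigma\theta-\frac12\sum_i|x_i|^2)$. So the posterior is $N(0,\Sigma^{-1})$. The marginal law of the data is standard Gaussian reweighted by $(\det\Sigma)^{-1/2}$. Under it, $\Sigma$ is Wishart with $n-1$ degrees of freedom.

The covariance of $p_\theta$ is $I_d-\Phi(\theta)$, where $\Phi(\theta)=\theta\theta^\top/(1+|\theta|^2)$. By \cite[Theorem 1.1]{dmr}, centred Gaussians with covariances $\Gamma_1,\Gamma_2$ are at total variation distance at least $\frac1{100}\min\{1,\|\Gamma_1^{-1/2}(\Gamma_2-\Gamma_1)\Gamma_1^{-1/2}\|_F\}$. Here $\Gamma_1\preceq I_d$ and $\|\Phi(\theta')-\Phi(\theta)\|_F\le2$. Hence $\|\Phi(\theta')-\Phi(\theta)\|_F\le200\tau$, and Theorem~\ref{thm:any}(a) gives
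\[
\E\|\Phi(\theta')-\Phi(\theta)\|_F^2\le C\,\E M^2/n^2 .
\]
With probability at least $0.95$ we have $\frac n2I_d\preceq\Sigma\preceq2nI_d$. For such data, taking expectations under the posterior,
\[
\E\|\Phi\|_F\ge\E|\theta|^2-\E|\theta|^4\ge\frac d{2n}-\frac{12d^2}{n^2}\ge\frac d{4n},\qquad\|\E\Phi\|_F^2\le\|\Sigma^{-1}\|_F^2\le\frac{4d}{n^2}.
\]
So the posterior variance of $\Phi$ is at least $d^2/(32n^2)$. Apply \eqref{eq:gapvec} and Markov's inequality.
\end{proof}

\section{Mixing of the proposal with reflections}\label{app:upper}

Write $\omega=(i,\zeta)$, $\hat g=g/|g|$ and $e=\nabla f-\nabla U$. Let $\E_\omega$ and $\E_U$ denote averages over $\omega$ and over $j_1,\dots,j_b$. Assumption~\ref{as:noise} and $\E\zeta\zeta^\top=9\sigma^2I_d$ give, at every $y$,
\begin{equation}\label{eq:g}
\begin{gathered}
G\le|g|\le5G,\qquad\E_\omega g=e,\qquad\E_\omega gg^\top\preceq10\sigma^2I_d+ee^\top,\\
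|e|\le G,\qquad\E_Uee^\top\preceq(\sigma^2/b)I_d .
\end{gathered}
\end{equation}

We first study an \emph{ideal process} $z_t=(y_t,v_t)$. It follows the flow of $U$, and reflects in $g$ at the uncapped rate $(g\cdot v)_+$, integrated against the law of $\omega$. It has no limit on reads. Its total jump rate is $\lambda(y,v)=\E_\omega(g\cdot v)_+\le5G|v|$. Reflections preserve $|v|$, and $\nabla U=\nabla f-e$ grows at most linearly, so the process does not explode. Let $S$ be the kernel that takes $y_0$ to $y_T$, with $U$, $v_0$ and $T$ drawn as in Algorithm~\ref{alg:prop}.

The first lemma is standard for such processes \cite{vbdd}. We include the argument.

\begin{lem}\label{lem:rev}
For each $U$, the ideal process preserves $\pi\otimes N(0,I_d)$, and in stationarity $(y_0,y_t)$ is exchangeable. Hence $S$ is reversible for $\pi$.
\end{lem}

\begin{proof}
Let $H(z)=f(y)+|v|^2/2$. A path on $[0,t]$ is determined by $z_0$, its jump times $t_j$ and their marks $\omega_j$. With respect to Lebesgue measure and the law of the marks, its density is proportional to
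\[
e^{-H(z_0)}\prod_j(g_j\cdot v_{t_j-})_+\,\exp\Big(-\int_0^t\lambda(y_s,v_s)\,ds\Big).
\]
The reversed path $(y_{t-s},-v_{t-s})$ has the same marks in the opposite order. For fixed times and marks, the map $z_0\mapsto(y_t,-v_t)$ is a composition of Hamiltonian flows and orthogonal maps of $v$, so it preserves volume. Reflecting $v$ in $g$ and then changing its sign leaves $g\cdot v$ unchanged, so the product is the same for both paths. Finally, $H$ does not change at jumps, and between jumps
\[
\frac{d}{ds}H(z_s)=e\cdot v_s=\lambda(y_s,v_s)-\lambda(y_s,-v_s).
\]
So the two paths have the same density, which proves both claims.
\end{proof}

\begin{lem}\label{lem:hermite}
Let $v\sim N(0,I_d)$, and let $h$ satisfy $\E h(v_1)=0$ and $\E h(v_1)^2<\infty$. For unit vectors $\hat g(\omega)$ and bounded scalars $a(\omega)$,
\[
\E_v\big(\E_\omega[a\,h(\hat g\cdot v)]\big)^2\le\E h(v_1)^2\;\|\E_\omega\hat g\hat g^\top\|_{op}\;\E_\omega a^2 .
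\]
\end{lem}

\begin{proof}
Let $h_r$, $r\ge1$, be the coefficients of $h$ in the orthonormal Hermite basis. Since $\E_v[h(\hat g\cdot v)h(\hat g'\cdot v)]=\sum_rh_r^2(\hat g\cdot\hat g')^r$, the left side equals $\sum_rh_r^2\,|\E_\omega[a\,\hat g^{\otimes r}]|^2$. For any scalar $a'(\omega)$, Cauchy--Schwarz gives $|\E_\omega[a'\hat g]|^2\le\|\E_\omega\hat g\hat g^\top\|_{op}\,\E_\omega a'^2$. Apply this with $a'$ equal to each entry of $a\,\hat g^{\otimes(r-1)}$ and sum, using $|\hat g^{\otimes(r-1)}|=1$.
\end{proof}

\begin{lem}\label{lem:gap}
With the parameters \eqref{eq:params}, $\gap(S)\ge1/(C(1+\gamma^2))$.
\end{lem}

\begin{proof}
Start the ideal process in stationarity, so that $y_0$, $v_0$, $U$ and $T$ are independent. Fix $\phi\in L^2(\pi)$ and put $D=\phi(y_T)-\phi(y_0)$. Let $\cL=\Delta-\nabla f\cdot\nabla$. For $\psi\in C_c^\infty(\R^d)$, put $u=\nabla\psi$ and $\chi(z)=v\cdot u(y)$. The generator $\cG$ of the ideal process gives
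\begin{align}
\cG\chi&=v^\top\nabla^2\psi\,v-\nabla U\cdot u-2\,\E_\omega\big[(\hat g\cdot v)_+^2\,(g\cdot u)\big]\notag\\
&=\cL\psi+\big(v^\top\nabla^2\psi\,v-\Delta\psi\big)-Y,\label{eq:gen}
\end{align}
where $Y=\E_\omega[(g\cdot u)\,h(\hat g\cdot v)]$ and $h(t)=2t_+^2-1$. Under the standard normal law, $h$ has mean $0$ and second moment $5$. In particular, the average of $\cG\chi$ over $v$ is $\cL\psi$.

\emph{Step 1: an identity.} The process
\[
N_t=\chi(z_t)-\chi(z_0)-\int_0^t\cG\chi(z_s)\,ds
\]
is the compensated sum of the jumps of $\chi(z_t)$. By stationarity it is a square integrable martingale with $\E N_t^2=t\Gamma$, where
\begin{equation}\label{eq:Gamma}
\Gamma=4\,\E\big[|g|\,(\hat g\cdot v)_+^3(\hat g\cdot u)^2\big]\le4\,\E\frac{(g\cdot u)^2}{|g|}\le\frac{44\sigma^2}G\|u\|_2^2
\end{equation}
by \eqref{eq:g}. The martingale property gives $\E[\phi(y_0)N_T]=0$. Since $\chi$ is odd in $v$, we have $\E[\phi(y_T)\chi(z_T)]=\E[\phi(y_0)\chi(z_0)]=0$. By stationarity and the lack of memory of $T$,
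\[
\gamma\,\E\Big[\phi(y_T)\int_0^T\cG\chi(z_s)\,ds\Big]=\E[\phi(y_T)\,\cG\chi(z_0)]=\E[D\,\cG\chi(z_0)]+\int\phi\,\cL\psi\,d\pi .
\]
Expanding $\E[DN_T]=\E[\phi(y_T)N_T]$ with these relations yields
\begin{equation}\label{eq:identity}
-\int\phi\,\cL\psi\,d\pi=\E\big[D\,\big(\gamma N_T+\gamma\chi(z_0)+\cG\chi(z_0)\big)\big].
\end{equation}

\emph{Step 2: bounds on the three terms.} Since $b\le d$ and $\gamma\ge G/b$, we have $\sigma^2/G=G/d\le\gamma$ and $\sigma^2/d\le\sigma^2/b\le\gamma^2$. By \eqref{eq:Gamma},
\[
\|\gamma N_T\|_2^2=\gamma\Gamma\le44\gamma^2\|u\|_2^2,\qquad\text{and also}\qquad\|\gamma\chi(z_0)\|_2=\gamma\|u\|_2 .
\]
The middle term of \eqref{eq:gen} has second moment $2\,\E\|\nabla^2\psi\|_F^2$. By Lemma~\ref{lem:hermite} and \eqref{eq:g},
\[
\E Y^2\le\frac5{G^2}\,\E\big[(10\sigma^2+|e|^2)\big(10\sigma^2|u|^2+(e\cdot u)^2\big)\big]
\le5\Big(\frac{110\sigma^2}d+\frac{11\sigma^2}b\Big)\|u\|_2^2\le605\gamma^2\|u\|_2^2 .
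\]
Here we used $\E_U|e|^2\le G^2/b$, and $|e|^2\le G^2$ in the term $|e|^2(e\cdot u)^2$. Bochner's identity states that $\|\cL\psi\|_2^2=\E\|\nabla^2\psi\|_F^2+\E[u^\top\nabla^2f\,u]$. As $\nabla^2f\succeq I_d$, it gives
\begin{equation}\label{eq:bochner}
\E\|\nabla^2\psi\|_F^2\le\|\cL\psi\|_2^2,\qquad\|u\|_2\le\|\cL\psi\|_2 .
\end{equation}
Applying Cauchy--Schwarz to \eqref{eq:identity}, we conclude that
\[
\Big|\int\phi\,\cL\psi\,d\pi\Big|\le C(1+\gamma)\,\|D\|_2\,\|\cL\psi\|_2 .
\]
The operator $\cL$ is essentially self-adjoint on $C_c^\infty$ \cite[Section 3.2]{bgl}, and its kernel consists of the constants. So the functions $\cL\psi$ are dense among the centred functions in $L^2(\pi)$. Hence $\Var_\pi\phi\le C(1+\gamma^2)\,\E D^2$.
\end{proof}

The lemma also holds for the two variants in Remark~\ref{rem:impl}. In the first, $|e|\le\sigma\le G$, so $\E_\omega gg^\top\preceq11\sigma^2I_d$ and the final bounds on $\Gamma$ and $\E Y^2$ remain valid. In the second, the two inequalities in \eqref{eq:bochner} follow from convexity and from the Poincar\'e inequality, respectively.

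\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bar S=((\mathrm{Id}+S)/2)^k$. By Lemmas~\ref{lem:rev} and~\ref{lem:gap}, $\bar S$ is reversible and
\[
\|\rho\bar S^t-\pi\|_{\TV}\le\sqrt W\exp\Big(-\frac{kt}{C(1+\gamma^2)}\Big).
\]
From \eqref{eq:params} we have $k\ge L$, $k\ge m/(16b)$, $1/b\le1/d+16L/m$ and $\gamma^2=50L\sigma^2d/b^2$. Therefore
\[
\frac{1+\gamma^2}k\le1+\frac{800L\sigma^2d}{bm}\le Ct_0 .
\]

We next couple $Q$ with $\bar S$, starting from $\pi$. Generate the ideal process from the capped reflections of Algorithm~\ref{alg:prop}, together with extra reflections at rate $(g\cdot v-\Lambda)_+$. The two outputs agree unless an extra reflection occurs or the reads exceed $m$.

Let $X$ be standard normal. By stationarity and $|g|\le5G$, the expected number of extra reflections is at most
\[
\frac k\gamma\,5G\,\E\big(X-\sqrt{2L}\big)_+\le\frac{kb}{\sqrt{2L}}\,e^{-L}\le me^{-L}.
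\]
The potentials $U$ use at most $kb$ reads, and $8kb\le m$. So the reads exceed $m$ only if the clock rings more than $7kb$ times. The number $R$ of rings in a leg is geometric with mean $\Lambda/\gamma=b$, so $\E(1+\frac1{2b})^R=2$. By Markov's inequality and $(1+\frac1{2b})^b\ge\frac32$, the probability of more than $7kb$ rings is at most $2^k(3/2)^{-7k}\le e^{-L}$.

With $\eta=2me^{-L}$, we have shown that $\int\|Q(y,\cdot)-\bar S(y,\cdot)\|_{\TV}\,\pi(dy)\le\eta$. Since $\bar S$ is reversible, the rejection probability \eqref{eq:tierney} is at most $2\eta$. Hence $\int\|P(y,\cdot)-\bar S(y,\cdot)\|_{\TV}\,\pi(dy)\le3\eta$. Finally,
\[
\rho P^t-\rho\bar S^t=\sum_{j=0}^{t-1}\rho\bar S^j(P-\bar S)P^{t-1-j},
\]
and $\rho\bar S^j\le W\pi$ for all $j$. So $\|\rho P^t-\rho\bar S^t\|_{\TV}\le3Wt\eta$. The same argument applies to $Q$.
\end{proof}

\section{The optimal mixing time}\label{app:law}

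\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Upper bound.} Apply Theorem~\ref{thm:upper} with $W=2$ and $L=\lceil C_1\log(n/\delta)\rceil$, and let $t$ be a large constant multiple of $\lceil t_0\rceil$. Then the first error term is at most $1/20$. Since $m,c,d\le n$, a large universal $C_1$ makes the second term at most $1/20$ and the rejection probability at most $\delta$. A large $C_0$ ensures $m\ge8L$. This gives $t^*\le CL^2(1+c/m+cd/m^2)$.

For the other entry of $\cT$, use random walk Metropolis, whose proposal reads no data. If $I_d\preceq\nabla^2f\preceq\kappa I_d$, its gap with proposal covariance $I_d/(\kappa d)$ is at least $1/(C\kappa d)$ \cite[Theorem 1]{alpw}. Attempt such a move with probability $\delta/2$, and propose the current point otherwise. This chain is admissible, has nonnegative spectrum, and mixes in $Cd/\delta$ steps.

\emph{Lower bound.} Fix an admissible algorithm, and take the model and data of Theorem~\ref{thm:tempered}. Assumption~\ref{as:curv} holds with $\kappa=2$. The noise is $\xi_i=x_i-\bar x$. By Gaussian concentration and the singular value bound of Appendix~\ref{app:examples}, Assumption~\ref{as:noise} with $A=25$ fails with probability at most
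\[
ne^{-8d}+e^{-9n/2}\le\delta/20 .
\]
On datasets where it fails, change the decision so that it always rejects. The resulting algorithm is exact for all datasets, and its overall rejection probability is at most $2\delta$. By Theorem~\ref{thm:tempered} and Markov's inequality, there is a dataset that satisfies both assumptions and has
\[
\E\big[|\theta'-\theta|^2\mid\bx\big]\le C\Big(\frac\delta c+\frac{m_d^2\log n}{c^2}\Big).
\]

Fix this dataset. The target is Gaussian with covariance $I_d/(c+1)$. So some standardized coordinate $Z_t\sim N(0,1)$ of the stationary chain satisfies
\[
\E(Z_1-Z_0)^2\le C\Big(\frac\delta d+\frac{m_d^2\log n}{cd}\Big).
\]
Since $1-s^t\le t(1-s)$ for $s\in[-1,1]$, the spectral theorem gives $\E(Z_t-Z_0)^2\le t\,\E(Z_1-Z_0)^2$.

Now let $t=t_{\rm mix}$. The target conditioned on $Z_0>0$ is at most $2\pi_c$, so $\PP(Z_0>0>Z_t)\ge\frac12\cdot\frac4{10}$. Also $\PP(0<Z_0<\frac14)\le\frac1{10}$. Hence $\E(Z_t-Z_0)^2\ge1/160$, and
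\[
t_{\rm mix}\ge\frac1C\min\Big\{\frac d\delta,\ \frac{cd}{m_d^2\log n}\Big\}.
\]
Since $cd/m_d^2=\max\{cd/m^2,\,c/m\}$ and $t_{\rm mix}\ge1$, the proof is complete.
\end{proof}

\end{document}
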